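\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\tilde{\mathbf{A}}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Pj}{\mathbf{\Pi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\title{Varying a Single Weight Proves Rank Collapse\\ in Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roth and Liebig showed that the normalized representations of a deep linear graph neural network approach, in probability, a set of low-rank matrices determined by the aggregation alone. We give a short elementary proof for arbitrary aggregation matrices and layer-dependent feature transformations. When one entry of the first transformation varies, the output moves along a line. Collapse can fail only while this line passes through a small ball. The speed along the line and the radius of the ball both scale with the norm of the product of all later transformations, so this norm cancels. What remains is power iteration for the aggregation matrix. The same argument gives an exponential bound at finite depth and almost sure convergence.
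\end{abstract}

\section{Introduction}
Deep graph neural networks (GNNs) tend to produce similar rows, known as over-smoothing~\cite{li,oono}, and redundant columns, known as over-correlation~\cite{jin}. Roth and Liebig~\cite{rl} trace both effects to rank collapse. Their main result states that the normalized representations of a linear GNN approach, in probability, matrices whose columns lie in the dominant invariant subspace of the aggregation. The dimension of this subspace therefore bounds the rank in the limit. This is their Theorem~5.4 for symmetric aggregations and their Theorem~6.1 in general.

Without feature transformations, the statement is power iteration. The difficulty lies in the product of the transformations, which need not converge, have a growth rate, or be invertible. Existing proofs study this product through its singular vectors~\cite{rl}, through eigenvectors when all factors are equal~\cite{roth24}, or through ergodic theory when the factors are independent and identically distributed (i.i.d.)~\cite{chen}.

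This work shows that no structural information about the product is needed. Our contributions are the following:
\begin{itemize}
\item We prove an inequality, by varying one matrix entry, that removes the feature transformations from the problem (Lemma~\ref{lem:cancel}).
\item Combined with power iteration, it proves rank collapse for all aggregations, including those with repeated, complex, or defective dominant eigenvalues (Theorem~\ref{thm:main}). The complete proof is in Appendices~\ref{app:cancel}--\ref{app:main}.
\item The conclusion is stronger than the original one. Only one matrix has to be random, the failure probability is bounded uniformly over all other transformations, and convergence is almost sure.
\end{itemize}

\section{Preliminaries}
\paragraph{Notation}
We write $\|\cdot\|$ for the Frobenius norm, which is the Euclidean norm on vectors. The aggregation matrix $\A\in\R^{n\times n}$ is arbitrary. Its eigenvalues, listed with algebraic multiplicity, are ordered as
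\[
\rho=|\lambda_1|=\dots=|\lambda_j|>|\lambda_{j+1}|\ge\dots\ge|\lambda_n|\,.
\]
We set $\mu=|\lambda_{j+1}|$, or $\mu=0$ if $j=n$. The generalized eigenspaces of the first $j$ eigenvalues and those of the others give a splitting $\R^n=\mathcal{U}\oplus\mathcal{V}$ into invariant subspaces. It is real because both groups of eigenvalues are closed under conjugation. The projection $\Pj$ onto $\mathcal{U}$ along $\mathcal{V}$ has rank $j$ and commutes with $\A$.

\paragraph{Graph neural networks}
As in~\cite{rl}, the representations of $n$ nodes with $d$ features evolve by
\begin{equation}\label{eq:update}
\X^{(k+1)}=\A\X^{(k)}\W^{(k)},\qquad \X^{(0)}\in\R^{n\times d},\quad \W^{(k)}\in\R^{d\times d}.
\end{equation}
We assume $\rho>0$, since otherwise $\X^{(l)}=\mathbf{0}$ for all $l\ge n$.

\paragraph{Rank collapse}
For a matrix $\X$ with $n$ rows, let
\[
\delta(\X)=\frac{\|(\I_n-\Pj)\X\|}{\|\X\|},\qquad \delta(\mathbf{0})=0\,.
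\]
This is the distance from $\X/\|\X\|$ to $\Pj\X/\|\X\|$, a matrix with columns in $\mathcal{U}$ and hence of rank at most $j$. Our goal is $\delta(\X^{(l)})\to0$.

\section{Related Work}
\paragraph{Over-smoothing in GNNs}
Oono and Suzuki~\cite{oono} and Cai and Wang~\cite{cai} bound the non-smooth part of the unnormalized state. They allow ReLU activations but need sufficiently small transformations. Di Giovanni et al.~\cite{digiovanni} study the normalized state for a shared symmetric transformation.

\paragraph{Proofs of rank collapse}
Roth and Liebig~\cite{rl} vectorize Eq.~\ref{eq:update}. They expand the input in a Kronecker basis formed from the eigenvectors of $\A$ and the singular vectors of the product of the transformations. Three norm estimates reduce the claim to one coefficient in this depth-dependent basis not being too small. They then argue that the exceptional volume vanishes, without estimating it.

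Roth~\cite{roth24} gives a shorter proof when every layer uses the same $\W$, by applying power iteration to $\W^T\otimes\A$ and describing its dominant generalized eigenvectors. For distinct transformations, there is no single matrix to iterate. The thesis~\cite{thesis} collects both treatments. Chen et al.~\cite{chen} use the multiplicative ergodic theorem to find the exact almost sure rate for primitive aggregations, almost every input, and i.i.d.\ transformations under moment and non-degeneracy conditions. Zhang et al.~\cite{zhang} obtain almost sure collapse for a simple dominant eigenvalue and i.i.d.\ invertible transformations with logarithmic moments.

We share with~\cite{rl} the idea that the transformations act alike on all invariant subspaces and should cancel in a ratio. Their Theorem~5.2 shows this for the norms of entire bases, whereas we need it for the actual state. We share with~\cite{roth24} the use of power iteration, but apply it to $\A$ only. One triangle inequality replaces the analysis of singular vectors, eigenvectors, or Lyapunov exponents of the transformations.

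\paragraph{Random starting vectors}
A fixed matrix rarely shrinks a random vector far below what its norm suggests. This principle underlies the norm estimator of Dixon~\cite{dixon} and the analysis of the power method by Kuczy\'nski and Wo\'zniakowski~\cite{kw}. Lemma~\ref{lem:cancel} is a version of it, proved by the standard device of conditioning on all coordinates but one. Our contribution is to observe that this suffices for the whole theorem.

\section{Separating the Transformations from the Aggregation}
Unrolling Eq.~\ref{eq:update} gives
\[
\X^{(l)}=\underbrace{\A^l\X^{(0)}}_{\B}\;\underbrace{\W^{(0)}}_{\Z}\;\underbrace{\W^{(1)}\cdots\W^{(l-1)}}_{\Pm}\,.
\]
With $\Cm=(\I_n-\Pj)\B$, we have to compare $\|\Cm\Z\Pm\|$ with $\|\B\Z\Pm\|$ while knowing nothing about $\Pm$.

\subsection{Cancelling the Later Layers}
For a random $\Z$, this comparison reduces to that of $\|\Cm\|$ with $\|\B\|$:

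\begin{lemma}\label{lem:cancel}(The right factor cancels.)
Let $\B,\Cm\in\R^{n\times m}$ and $\Pm\in\R^{d\times d'}$ with $\B\ne\mathbf{0}$ and $\Pm\ne\mathbf{0}$. Let $\Z$ be uniform on $[-1,1]^{m\times d}$. Then, for all $\epsilon>0$,
\[
\Prob\big(\|\Cm\Z\Pm\|\ge\epsilon\|\B\Z\Pm\|\big)\le\frac{md}{\epsilon}\cdot\frac{\|\Cm\|}{\|\B\|}\,.
\]
\end{lemma}

The proofs are collected in Appendix~\ref{app}. For this one, we vary the entry of $\Z$ that joins the longest column of $\B$ to the longest row of $\Pm$. It moves $\B\Z\Pm$ at a speed of order $\|\B\|\|\Pm\|$, while the event confines $\B\Z\Pm$ to a ball with radius of order $\|\Cm\|\|\Pm\|/\epsilon$.

\subsection{The Aggregation in the Limit}
The ratio $\|\Cm\|/\|\B\|=\delta(\B)$ contains no transformations, and its decay is classical:

\begin{lemma}\label{lem:power}(Power iteration.)
Let $\Y\in\R^{n\times m}$ with $\Pj\Y\ne\mathbf{0}$, and let $q>\mu/\rho$. Then, $\A^l\Y\ne\mathbf{0}$ for all $l$, and $\delta(\A^l\Y)=O(q^l)$. For symmetric $\A$, this also holds with $q=\mu/\rho$.
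\end{lemma}

\section{Rank Collapse for Arbitrary Aggregations}
We let one matrix $\Z\in\R^{m\times d}$ vary and fix all others arbitrarily. There are two natural choices:
\begin{itemize}
\item[(W)] $\Z=\W^{(0)}$, for an input with $\Pj\X^{(0)}\ne\mathbf{0}$. Set $m=d$, $\Y=\X^{(0)}$, and $\Pm_l=\W^{(1)}\cdots\W^{(l-1)}$, with $\Pm_1=\I_d$.
\item[(X)] $\Z=\X^{(0)}$. Set $m=n$, $\Y=\I_n$, and $\Pm_l=\W^{(0)}\cdots\W^{(l-1)}$.
\end{itemize}
In both settings, $\Pj\Y\ne\mathbf{0}$ and $\X^{(l)}=\A^l\Y\Z\Pm_l$ for $l\ge1$. The two lemmas combine into the main result:

\begin{theorem}\label{thm:main}(One generic matrix forces rank collapse.)
Consider setting (W) or (X), with any $\A\in\R^{n\times n}$ that has $\rho>0$.
\begin{enumerate}
\item[(i)] Let $\Z$ be uniform on $[-1,1]^{m\times d}$, and let $q$ be as in Lemma~\ref{lem:power}. Then, for all $l\ge1$ and $\epsilon>0$,
\[
\Prob\big(\delta(\X^{(l)})>\epsilon\big)\le\frac{md}{\epsilon}\,\delta(\A^l\Y)\le\frac{Kq^l}{\epsilon}\,,
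\]
where $K$ depends only on $\A$, $\Y$, $d$, and $q$.
\item[(ii)] For Lebesgue-almost every $\Z\in\R^{m\times d}$, we have $\X^{(l)}\ne\mathbf{0}$ whenever $\Pm_l\ne\mathbf{0}$, and
\[
\limsup_{l\to\infty}\delta(\X^{(l)})^{1/l}\le\frac{\mu}{\rho}<1\,.
\]
\end{enumerate}
\end{theorem}

Thus, unless the transformations multiply to zero, $\X^{(l)}/\|\X^{(l)}\|$ almost surely comes exponentially close to the matrices $\Pj\X^{(l)}/\|\X^{(l)}\|$ of rank at most $j$.

\subsection{Recovering the Original Statements}
The probability in~\cite{rl} refers to the Lebesgue measure on the transformations, with no particular distribution specified. By Fubini's theorem, the matrices fixed in Theorem~\ref{thm:main} may also be random and independent of $\Z$. Setting (W) therefore covers each of the following readings:
\begin{itemize}
\item \emph{Volume of the parameters.} The tuples $(\W^{(0)},\dots,\W^{(l-1)})$ with $\delta(\X^{(l)})>\epsilon$ fill at most a fraction $Kq^l/\epsilon$ of the cube $[-1,1]^{ld^2}$. By scaling, the same holds for every centered cube.
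\item \emph{Volume of the product.} The same bound holds for the Lebesgue measure on the product of all transformations. Take $\Z$ to be this product and $\Pm_l=\I_d$.
\item \emph{Random layers.} If the $\W^{(k)}$ are independent with arbitrary Lebesgue densities, then $\delta(\X^{(l)})\to0$ almost surely, and hence in probability.
\end{itemize}
As $j$ is the joint algebraic multiplicity of the eigenvalues of magnitude $|\lambda_1|$, this is Theorem~6.1 of~\cite{rl}. For symmetric $\A$ with $|\lambda_1|>|\lambda_2|$, the space $\mathcal{U}$ is spanned by the dominant eigenvector $\mathbf{v}_1$. The vectorization of $\Pj\X^{(l)}$ then lies in their subspace $\mathcal{Q}_1=\operatorname{span}(\I_d\otimes\mathbf{v}_1)$, which gives their Theorem~5.4.

\subsection{Necessary Conventions}
Our formulation makes three points explicit, none of which can be dropped.

First, a fixed input needs $\Pj\X^{(0)}\ne\mathbf{0}$, since otherwise all columns stay in $\mathcal{V}$. For example, let $\A=\operatorname{diag}(2,1,1)$, $\X^{(0)}=[\mathbf{e}_2\ \mathbf{e}_3]$, and $\W^{(k)}=\I_2$ for $k\ge1$. Every invertible $\W^{(0)}$ gives a stationary state of rank two, although $j=1$. The proof in~\cite{rl} uses this condition when it divides by the coefficient $c_{1,1}$.

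Second, the formulas in~\cite{rl} display a failure probability equal to zero beyond some depth $N$. Their accompanying text describes a positive probability that decays exponentially, and this is the correct reading. For $\A=\operatorname{diag}(2,1)$, $\X^{(0)}=\I_2$, and $\W^{(k)}=\A^{-1}$, every normalized state has distance $1/\sqrt2$ from the matrices of rank at most one. By continuity, at each depth an open set of transformations keeps this distance above $1/2$. Part~(i) proves the exponential decay, and part~(ii) proves the displayed version with $N$ depending on the sample.

Third, the state must be normalized. The appendix version of Theorem~6.1 in~\cite{rl} does not display the normalization, but is derived from the normalized Theorem~5.4. If we take $\W^{(k)}=2\I_2$ for $k\ge1$ in the last example, both singular values of $\X^{(l)}$ diverge for every invertible $\W^{(0)}$.

\section{Over-Smoothing and Over-Correlation}
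Both phenomena follow from the case $j=1$. For a graph with adjacency matrix $\mathbf{A}$ and degree matrix $\mathbf{D}$, smoothness is measured by the Dirichlet energy $E(\X)=\operatorname{tr}(\X^T\mathbf{\Delta}\X)$, where $\mathbf{\Delta}=\I_n-\mathbf{D}^{-1/2}\mathbf{A}\mathbf{D}^{-1/2}$~\cite{cai}. We obtain an almost sure form of Proposition~5.5 of~\cite{rl}:

\begin{proposition}\label{pr:smooth}(The normalized energy vanishes.)
Let $\A=\mathbf{D}^{-1/2}\mathbf{A}\mathbf{D}^{-1/2}$ for a connected, non-bipartite, undirected graph. In setting (W) or (X), let all $\Pm_l$ be non-zero. Then, for almost every $\Z$,
\[
\limsup_{l\to\infty}E\left(\frac{\X^{(l)}}{\|\X^{(l)}\|}\right)^{1/l}\le|\lambda_2|^2<1\,.
\]
\end{proposition}

Closeness to a rank-one matrix says nothing about the direction of a column that is much shorter than the others. However, Lemma~\ref{lem:cancel} allows any right factor, so it also controls each column separately:

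\begin{proposition}\label{pr:corr}(Feature columns become perfectly correlated.)
Let $j=1$, with a non-constant dominant eigenvector. In setting (W) or (X), let all columns of all $\Pm_l$ be non-zero. Then, for almost every $\Z$, the absolute Pearson correlation of any two columns of $\X^{(l)}$ tends to $1$.
\end{proposition}

\section{Conclusion}
Rank collapse in linear GNNs follows from power iteration and from the fact that a fast-moving point spends little time in a small ball. The later feature transformations enter only through one norm, which cancels. The argument requires linear layers and one matrix that is generic relative to the others. It makes no claim about non-linear activations or about transformations fitted jointly to a given input, which can avoid collapse on that input.

\appendix
\section{Mathematical Details}\label{app}

\subsection{Basic Facts}
Besides the submultiplicativity of the Frobenius norm and Fubini's theorem, the proof of Theorem~\ref{thm:main} uses two textbook facts.

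\paragraph{Matrix powers.}
If all complex eigenvalues of a linear map $\mathbf{M}$ on a Euclidean space have magnitude less than $a$, there is a $c>0$ with $\|\mathbf{M}^l\mathbf{x}\|\le c\,a^l\|\mathbf{x}\|$ for all $\mathbf{x}$ and $l$. This holds because $(\mathbf{M}/a)^l\to\mathbf{0}$~\cite[Theorem~5.6.12]{hj}.

\paragraph{Borel--Cantelli lemma.}
If the probabilities of a sequence of events have a finite sum, then almost surely only finitely many of them occur. Independence is not required.

\subsection{Proof of Lemma~\ref{lem:cancel}}\label{app:cancel}
\begin{proof}
Since $\|\Z\|\le\sqrt{md}$, the event implies
\begin{equation}\label{eq:ball}
\|\B\Z\Pm\|\le r:=\frac{\sqrt{md}\,\|\Cm\|\|\Pm\|}{\epsilon}\,.
\end{equation}
Let $\mathbf{b}_i$ be a longest column of $\B$ and $\mathbf{p}_k^T$ a longest row of $\Pm$. Condition on all entries of $\Z$ except $t=z_{ik}$. Then $\B\Z\Pm=\mathbf{M}+t\,\mathbf{b}_i\mathbf{p}_k^T$ for a fixed matrix $\mathbf{M}$, and
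\[
s:=\|\mathbf{b}_i\mathbf{p}_k^T\|=\|\mathbf{b}_i\|\|\mathbf{p}_k\|\ge\frac{\|\B\|\|\Pm\|}{\sqrt{md}}>0\,.
\]
By the triangle inequality, two values of $t$ that satisfy Eq.~\ref{eq:ball} differ by at most $2r/s$. As $t$ has density $1/2$ on $[-1,1]$, the probability is at most $r/s\le md\,\|\Cm\|/(\epsilon\|\B\|)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:power}}
\begin{proof}
Choose $b$ with $\mu/q<b<\rho$. On $\mathcal{V}$, the eigenvalues of $\A$ have magnitude less than $qb$. On $\mathcal{U}$, the map $\A$ is invertible, and the eigenvalues of its inverse have magnitude less than $1/b$. The bound on matrix powers, applied to each column, gives a $c>0$ with
\begin{align*}
\|(\I_n-\Pj)\A^l\Y\|&=\|\A^l(\I_n-\Pj)\Y\|\le c\,(qb)^l\,\|(\I_n-\Pj)\Y\|\,,\\
\|\Pj\|\,\|\A^l\Y\|&\ge\|\A^l\Pj\Y\|\ge c^{-1}b^l\,\|\Pj\Y\|>0\,.
\end{align*}
Dividing proves the claim. For symmetric $\A$, an orthonormal eigenbasis gives $\|(\I_n-\Pj)\A^l\Y\|\le\mu^l\|\Y\|$ and $\|\A^l\Y\|\ge\rho^l\|\Pj\Y\|$ directly.
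\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
(i) If $\Pm_l=\mathbf{0}$, then $\delta(\X^{(l)})=0$. Otherwise, the first inequality is Lemma~\ref{lem:cancel} with $\B=\A^l\Y\ne\mathbf{0}$, $\Cm=(\I_n-\Pj)\B$, and $\Pm=\Pm_l$. The second inequality is Lemma~\ref{lem:power}.

(ii) First let $\Z$ be uniform on the cube. Lemma~\ref{lem:cancel} with $\Cm=\mathbf{0}$ shows that, almost surely, $\X^{(l)}\ne\mathbf{0}$ whenever $\Pm_l\ne\mathbf{0}$. For each rational $q>\mu/\rho$, part~(i) gives
\[
\Prob\big(\delta(\X^{(l)})>l^2q^l\big)\le K/l^2\,.
\]
By the Borel--Cantelli lemma, $\limsup_l\delta(\X^{(l)})^{1/l}\le q$ almost surely. Intersecting over these $q$ proves (ii) for almost every $\Z$ in the cube. Both assertions are unchanged when $\Z$ is multiplied by a positive scalar, and countably many dilates of the cube cover $\R^{m\times d}$.
\end{proof}

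\subsection{Proof of Proposition~\ref{pr:smooth}}
\begin{proof}
The matrix $\A$ is symmetric and primitive, and it fixes the positive vector $\mathbf{D}^{1/2}\mathbf{1}$. By the Perron--Frobenius theorem, $1$ is a simple eigenvalue and all others lie in $(-1,1)$. Thus $\rho=1$, $j=1$, and $\mu=|\lambda_2|$. The eigenvalues of $\mathbf{\Delta}=\I_n-\A$ lie in $[0,2]$, and $\mathbf{\Delta}\Pj=\Pj\mathbf{\Delta}=\mathbf{0}$ with $\Pj$ symmetric. For $\X\ne\mathbf{0}$, this gives
\[
0\le E\left(\frac{\X}{\|\X\|}\right)=E\left(\frac{(\I_n-\Pj)\X}{\|\X\|}\right)\le2\,\delta(\X)^2\,.
\]
The claim follows from Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Proof of Proposition~\ref{pr:corr}}
\begin{proof}
Column $i$ of $\X^{(l)}$ is $\mathbf{x}_i^{(l)}=\A^l\Y\Z(\Pm_l\mathbf{e}_i)$. The proof of Theorem~\ref{thm:main} applies with $\Pm_l\mathbf{e}_i$ in place of $\Pm_l$. For almost every $\Z$ and every $i$, it gives $\mathbf{x}_i^{(l)}\ne\mathbf{0}$ and $\delta(\mathbf{x}_i^{(l)})\to0$. Hence $\mathbf{x}_i^{(l)}/\|\mathbf{x}_i^{(l)}\|$ approaches the set $\{\mathbf{v}_1,-\mathbf{v}_1\}$, where $\mathbf{v}_1$ is a unit vector spanning $\mathcal{U}$. The absolute Pearson correlation is unchanged when either argument is rescaled. Since $\mathbf{v}_1$ is not constant, it is continuous and equal to $1$ at each of the four pairs $(\pm\mathbf{v}_1,\pm\mathbf{v}_1)$.
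\end{proof}

\end{document}
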